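# Divergent Estimates and Convergent Inputs: A Cube-Root Law for Optimization-Based Learning Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimization-based adaptive iterative learning control (ILC) of Meng and Zhang uses a ridge term to keep its parameter estimates bounded. This paper asks what that boundedness costs under random disturbances. We consider continuously differentiable, globally Lipschitz, single-input single-output time-varying systems whose input gain is bounded away from zero. The disturbances are bounded, nondegenerate, and independent and identically distributed (i.i.d.) over iterations. It is shown that the input can converge to the one with zero mean tracking error only if the algorithm has first order and its ridge weight $\mu_2$ is zero. In that case, from a sufficiently large initial estimate, the input converges over the whole horizon with high probability, while the estimates diverge like $k^{1/3}$ in the iteration number $k$. At the first time step of the first-order algorithm, with an input penalty large enough to exclude overshoot, sharp constants are obtained from every initialization. There the cube-root growth is almost sure for $\mu_2=0$, and the long-run mean-square bias is asymptotic to $(b\sigma^2/2)^{2/3}\mu_2^{1/3}$ as $\mu_2\downarrow0$, where $b$ is the mean input gain and $\sigma^2$ is the output variance at the unbiased input.

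**Index Terms.** Adaptive updating, iterative learning control, nonrepetitive uncertainty, parameter drift, regularization, stochastic approximation.

## I. Introduction

Iterative learning control (ILC) refines the input of a repetitive system from the records of earlier trials. Every record also contains disturbances that will not occur again. A learning law must therefore remove the repeatable error without copying these disturbances into later inputs.

Two classes of designs are relevant here. The first is stochastic ILC, in which the learning gain is made to decrease so that noise is averaged out [2]–[4]. The decrease may be scheduled in advance or triggered by sign changes of the error, following Kesten [5], [6]. The second is optimization-based adaptive ILC, which estimates a linear model along the iteration axis and computes the gain from it [1], [7], [8]. Analyses of this class first bound the estimates and then apply a contraction argument. Where random noise has been studied for the related model-free adaptive control, the response has been to modify the controller [9]. Recent robust adaptive ILC also proceeds through new designs [10].

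The closest work is that of Meng and Zhang [1]. They add a ridge term of weight $\mu_2>0$ to the estimation index, which bounds the estimates whatever the input does. For laws of any order $m$, under conditions on the weights, they obtain bounded errors for bounded nonrepetitive uncertainties. They obtain perfect tracking if the increments of these uncertainties vanish. The ridge term is a form of leakage, the classical remedy for parameter drift [11], [12], and their boundedness argument does not apply at $\mu_2=0$.

This leaves a natural question, which we have not found in the literature. Do the estimates really drift without the ridge term, and is the drift harmful? We show that they drift, and that the drift is how the algorithm averages out noise. For the systems of [1] with bounded, nondegenerate i.i.d. uncertainties, the contributions are as follows.

1. We determine which versions of the algorithm can remove the mean tracking error. This has positive probability for some initialization if and only if $m=1$ and $\mu_2=0$.
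2. For that version and a sufficiently large initial estimate, we prove high-probability convergence over any finite horizon, with no condition on the input penalty. The estimates have exact order $k^{1/3}$ and the cumulative squared bias has exact order $k^{2/3}$. For persistent disturbances, [1] gives only an error bound.
3. At the first time step, for $m=1$ and an input penalty that excludes overshoot, we obtain almost sure results from any initialization. They give the exact growth constant for $\mu_2=0$ and the exact leading cost of a small $\mu_2>0$.

Good control with wrong estimates recalls the self-tuning regulator [13], although here the estimates have no finite limit. Our analysis uses the ordinary differential equation method [14], rescaling at infinity [15], and Poisson-equation averaging [16]. The new element is a matrix equation for the drift, which appears only after the leading terms cancel.

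Section II states the problem, and Section III derives the averaged dynamics. Section IV gives the convergence results, and Section V the cost of regularization. An example and conclusions follow in Sections VI and VII. Lemmas are proved in the appendices.

*Notations:* Vectors and matrices are indexed by $\mathbb Z_{T-1}=\{0,\dots,T-1\}$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\Delta x_k=x_k-x_{k-1}$. The operator $\operatorname{tril}$ sets the entries above the diagonal to zero. Within the space of lower triangular matrices, $\mathcal L$ is the open convex cone of those with positive diagonal. The relation $x_k\asymp y_k$ means that $x_k/y_k$ eventually lies between two positive constants. The constants $c,C>0$ may change from line to line.

## II. Problem Statement

Consider the system of [1, Section V],

$$
y_k(t+1)=f\big(y_k(t),\dots,y_k(t-n_y),u_k(t),\dots,u_k(t-n_u),t\big)+w_k(t),\tag{1}
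$$

for $t\in\mathbb Z_{T-1}$ and $k\ge0$. Here $y_k(0)=y_0+\delta_k$, and signals vanish at negative times. We assume the following throughout.

**(A1)** For each $t$, the function $f$ is continuously differentiable, with partial derivatives bounded in modulus by $\bar\beta$. Its derivative with respect to $u_k(t)$ is at least $\underline\beta>0$.

**(A2)** The vectors $\xi_k=(\delta_k,w_k(0),\dots,w_k(T-1))$ are i.i.d. and bounded. Their components are independent, and no $w_k(t)$ is almost surely constant.

Given a reference $y_d$, let $e_k=y_d-y_k$. Collect $u_k(t)$, $y_k(t+1)$, $y_d(t+1)$ and $e_k(t+1)$ into vectors $U_k,Y_k,Y_d,E_k\in\mathbb R^T$. Then (1) reads $Y_k=\Phi(U_k,\xi_k)$. Define

$$
h(U)=\mathbb E\,\Phi(U,\xi_0)-Y_d,\qquad S_k=h(U_k)=[s_k(0),\dots,s_k(T-1)]^{\mathrm T}.
$$

Let $\mathcal F_k$ be generated by $\xi_0,\dots,\xi_k$. Every input $U_k$ considered below is $\mathcal F_{k-1}$-measurable, so $S_k$ is the *bias* of trial $k$.

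**Lemma 1.** *The map $h$ is continuously differentiable and has a unique zero $U^*$. Moreover, $B=h'(U^*)\in\mathcal L$ and $\Sigma=\operatorname{Cov}\Phi(U^*,\xi_0)\succ0$. With $z_k=B(U_k-U^*)$,*

$$
E_k=-S_k-N_k,\qquad S_k=J(z_k)z_k.\tag{2}
$$

*Here $J$ is continuous, has values in a compact subset of $\mathcal L$, and satisfies $J(0)=I$. The $N_k$ are uniformly bounded martingale differences with $\mathbb E[N_kN_k^{\mathrm T}\mid\mathcal F_{k-1}]=\Sigma+O(|z_k|)$.*

*Proof.* See Appendix A. ∎

**Problem Statement.** Determine when the algorithm of [1] achieves

$$
\lim_{k\to\infty}U_k=U^*,\quad\text{equivalently}\quad\lim_{k\to\infty}\mathbb E[E_k\mid\mathcal F_{k-1}]=0,\tag{3}
$$

and determine how its estimates behave when it does.

**Remark 1.** Under (A2), the error itself cannot tend to zero. If $f$ is affine, then $\mathbb E[|E_k|^2\mid\mathcal F_{k-1}]=|S_k|^2+\operatorname{tr}\Sigma$. In that case (3) means attaining the least mean-square error of any input fixed before the trial.

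## III. Optimization-Based Adaptive ILC and Its Averaged Dynamics

The algorithm has error weights $\gamma_1,\dots,\gamma_m>0$, an input penalty $\lambda>0$, estimation weights $\mu_1>0$ and $\mu_2\ge0$, and a reset level $\epsilon>0$. We normalize $\gamma_1=1$ by replacing $\gamma_i$ with $\gamma_i/\gamma_1$ and $\lambda$ with $\lambda/\gamma_1^2$. Put $\gamma_i=0$ for $i>m$, and

$$
c_1=1+\gamma_2,\qquad c_j=\gamma_{j+1}\ (j\ge2),\qquad \rho=\frac{\mu_1}{\mu_1+\mu_2},\qquad g(\theta)=\frac{\theta}{\lambda+\theta^2}.
$$

The estimate denoted by $\hat\theta_{k,k-1,t}(i)$ in [1] is the entry $L_k(t,i)$ of a lower triangular matrix $L_k$. Write $\theta_k(t)=L_k(t,t)$, $\ell_k(t)=[L_k(t,i)]_{i\le t}$ and $\phi_k(t)=[\Delta u_k(i)]_{i\le t}$.

**Algorithm 1** ([1], with $\mu_2=0$ also allowed).

**(S1)** Choose deterministic $U_0$ and $L_1$ with $\theta_1(t)\ge\epsilon$. Errors at negative iterations are zero.

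**(S2)** Before trial $k\ge1$, set

$$
\Delta u_k(t)=g(\theta_k(t))\Big[\sum_{j\ge1}c_je_{k-j}(t+1)-\sum_{i<t}L_k(t,i)\Delta u_k(i)\Big].\tag{4}
$$

**(S3)** After that trial, set

$$
\ell_{k+1}(t)=\rho\,\ell_k(t)+\frac{\Delta y_k(t+1)-\rho\,\phi_k(t)^{\mathrm T}\ell_k(t)}{\mu_1+\mu_2+|\phi_k(t)|^2}\,\phi_k(t).\tag{5}
$$

If $\theta_{k+1}(t)<\epsilon$, reset it to $\theta_1(t)$.

For $m=1$, let $D_k$ be the diagonal part of $L_k$. Then (4) gives the exact identities

$$
(L_k+\lambda D_k^{-1})\Delta U_k=E_{k-1},\qquad
\Delta Y_k-L_k\Delta U_k=-E_k+\lambda D_k^{-1}\Delta U_k.\tag{6}
$$

A large estimate therefore responds mainly to the correlation between $-E_k$ and $\Delta U_k$. To express the average of this correlation, take $\Lambda\in\mathcal L$, put $K=B\Lambda^{-1}$, and define $P=P(\Lambda)$ and $H(\Lambda)$ by

$$
KP+PK^{\mathrm T}=K\Sigma K^{\mathrm T},\qquad
H(\Lambda)=\operatorname{tril}\big[(K\Sigma-P)\Lambda^{-\mathrm T}\big].\tag{7}
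$$

The eigenvalues of $K$ are positive, so $P$ is unique and positive definite. The maps $P$ and $H$ are smooth and homogeneous of degrees $-1$ and $-2$. The averaged dynamics are

$$
\mu_1\frac{d\Lambda}{dr}=H(\Lambda)-\nu\Lambda,\qquad\nu\ge0.\tag{8}
$$

**Lemma 2.** *For $\nu=0$, every solution of (8) starting in $\mathcal L$ exists and stays in $\mathcal L$ for all $r\ge0$. There is a compact set $\mathcal K_*\subset\mathcal L$ such that $r^{-1/3}\Lambda(r)\in\mathcal K_*$ for all sufficiently large $r$, uniformly over compact sets of initial values in $\mathcal L$.*

*Proof.* Two trace identities bound the norm, and induction over time steps bounds the diagonal from below. See Appendix B. ∎

The next lemma connects (8) to the algorithm. Its starting iteration $\kappa\ge1$ and its scale $a$ may be random, provided they are determined by the trials before $\kappa$. Probabilities are conditional on those trials.

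**Lemma 3.** *Let $m=1$. Fix a compact $\mathcal K\subset\mathcal L$ and positive numbers $\tau,R,\bar\nu,\eta,p$. There are $a_{\min},c,C>0$, independent of $\mu_2$ and $L_1$, with the following property. Suppose that $a\ge a_{\min}$, $\nu=\mu_2a^3\le\bar\nu$ and $|z_{\kappa-1}|\le R$. Suppose also that the solution of (8) with $\Lambda(0)=L_\kappa/a$ stays in $\mathcal K$ on $[0,\tau]$. Then, with probability at least $1-a^{-p}$, for all integers $0\le j\le\tau a^3$,*

$$
\big|L_{\kappa+j}/a-\Lambda(j/a^3)\big|\le\eta,\tag{9}
$$

$$
\Big|a^{-2}\sum_{i=0}^{j-1}S_{\kappa+i}S_{\kappa+i}^{\mathrm T}-\int_0^{j/a^3}P(\Lambda(r))\,dr\Big|\le\eta,\tag{10}
$$

$$
|z_{\kappa+j}|^2\le C\big(e^{-cj/a}|z_\kappa|^2+a^{-1}\log a\big).\tag{11}
$$

*Proof.* See Appendix C. ∎

We call the passage from $\kappa$ to $\kappa+\lfloor\tau a^3\rfloor$ a *stage* of scale $a$. It is *successful* if (9)–(11) hold.

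The first time step is itself an instance of Algorithm 1 with $T=1$. From now on, $u_k,\theta_k,e_k,s_k,u^*$ without time arguments refer to this step, and $v_k=\Delta u_k$. Put

$$
b=B_{00},\qquad\sigma^2=\Sigma_{00},\qquad\chi=b\sigma^2/2.
$$

Before any reset, (5) reads

$$
(\mu_1+\mu_2+v_k^2)(\theta_{k+1}-\theta_k)=-\mu_2\theta_k+v_k(e_{k-1}-e_k-\theta_kv_k).\tag{12}
$$

For $m=1$, the last bracket equals $-e_k+\lambda v_k/\theta_k$. Equations (7) and (8) reduce to

$$
P(\Lambda)=\frac{\chi}{\Lambda},\qquad\mu_1\frac{d\Lambda^3}{dr}=3(\chi-\nu\Lambda^3).\tag{13}
$$

## IV. Convergence Analysis Results

### A. Necessity of Unbounded Estimates

**Theorem 1.** *Let (A1) and (A2) hold, and apply Algorithm 1 with any parameters and initialization. Almost surely on the event $\{u_k\to u^*\}$, we have $\theta_k\to\infty$. If $\mu_2>0$ or $m\ge2$, this event has probability zero, and hence so does (3).*

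*Proof.* Let $\omega_k$ be the first component of $\Phi(U^*,\xi_k)-Y_d$. These variables are i.i.d. and bounded, with mean zero and variance $\sigma^2>0$. Put $\bar\omega_k=\sum_jc_j\omega_{k+1-j}$. Since $\omega_k$ takes both signs with positive probability, there is $d>0$ such that

$$
\mathbb P(|\bar\omega_k|\ge d\mid\mathcal F_{k-1})\ge d.
$$

Work on the event $\{u_k\to u^*\}$. There $v_k\to0$ and $e_k=-\omega_k+o(1)$, so (12) and the reset rule give

$$
\epsilon\le\theta_{k+1}\le\max\{\theta_1,\rho\theta_k+o(1)\}.\tag{14}
$$

Suppose that $\theta_k\le A$ infinitely often for some integer $A$. Since $\theta_k$ is $\mathcal F_{k-1}$-measurable, the conditional Borel–Cantelli lemma shows that, almost surely, $|\bar\omega_k|\ge d$ at infinitely many of these iterations. By (14),

$$
|v_{k+1}|=g(\theta_{k+1})\,|\bar\omega_k+o(1)|
$$

stays away from zero along them, a contradiction. Thus $\theta_k\to\infty$. For $\mu_2>0$ we have $\rho<1$, so this contradicts (14).

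Now let $\mu_2=0$. Resets eventually stop, $\theta_kv_k=-\bar\omega_{k-1}+o(1)$, and $\theta_{k+1}-\theta_k\to0$. Multiplying (12) by $\theta_k$ gives

$$
\frac{\mu_1}{2}(\theta_{k+1}^2-\theta_k^2)=-\bar\omega_{k-1}(\omega_k-\omega_{k-1}+\bar\omega_{k-1})+o(1).
$$

The main term is bounded, stationary and finitely dependent. By the strong law of large numbers,

$$
\frac{\mu_1\theta_k^2}{2k}\to\sigma^2\Big(c_1-\sum_jc_j^2\Big)=-\sigma^2\Big(\gamma_2+\sum_{i\ge2}\gamma_i^2\Big).\tag{15}
$$

For $m\ge2$ the limit is negative, which is impossible. ∎

**Remark 2.** For $m=1$, the right side of (15) vanishes. The outcome is then decided by the smaller drift $H$ in (7).

### B. Convergence Over the Whole Horizon

**Theorem 2.** *Let (A1) and (A2) hold, and let $m=1$ and $\mu_2=0$. Fix any $\lambda,\mu_1,\epsilon>0$, any $U_0$, any $\Lambda_0\in\mathcal L$ and any $p\ge1$. If $L_1=a\Lambda_0$ with $a$ sufficiently large, then with probability at least $1-2a^{-p}$ the following hold for every $t\in\mathbb Z_{T-1}$:*

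1. *the estimates satisfy $\theta_k(t)\asymp|L_k|\asymp k^{1/3}$;*
2. *the objective (3) is achieved, with*

$$
|U_k-U^*|=O\big(k^{-1/6}\sqrt{\log k}\big),\qquad\sum_{i\le k}s_i(t)^2\asymp k^{2/3}.
$$

**Remark 3.** Theorems 1 and 2 together give the characterization stated in the introduction. The rate is slower than that of well-tuned gains of order $1/k$. However, Algorithm 1 contains no gain schedule and no noise statistics. Its estimator supplies a decreasing gain, much as Kesten's rule [5] does by design. The required size of $a$ depends on the plant, the noise and the fixed data.

*Proof of Theorem 2.*

*Step i): Choice of stages.* Take $\mathcal K_*$ from Lemma 2, and choose $\eta>0$ so that its closed $\eta$-neighborhood lies in $\mathcal L$. Let $\mathcal K_0$ be this neighborhood together with $\Lambda_0$. Choose $\tau\ge8$ such that $\tau^{-1/3}\Lambda(\tau)\in\mathcal K_*$ whenever $\Lambda(0)\in\mathcal K_0$. On $[0,\tau]$, these solutions sweep out a compact set $\mathcal K\subset\mathcal L$.

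Keeping these sets fixed, decrease $\eta$ until $2\eta$ is smaller than every diagonal entry of $\Lambda$ and of $P(\Lambda)$ for $\Lambda\in\mathcal K$. Put

$$
R=1+|z_0|,\qquad a_q=\tau^{q/3}a,\qquad k_0=1,\qquad k_{q+1}=k_q+\lfloor\tau a_q^3\rfloor.
$$

*Step ii): Induction over stages.* Suppose that $L_{k_q}/a_q\in\mathcal K_0$ and $|z_{k_q-1}|\le R$, as holds for $q=0$. Then Lemma 3 applies at $k_q$ with scale $a_q$.

If this stage succeeds, (9) places $L_{k_{q+1}}/a_{q+1}$ within $\eta/2+O(a_q^{-3})$ of $\mathcal K_*$, and hence in $\mathcal K_0$. By (6), $|z_{k_q}|\le R+O(a_q^{-1})$, so (11) gives $|z_{k_{q+1}-1}|\le R$. The hypothesis is thus reproduced. Since $a_{q+1}\ge2a_q$, the probability that some stage fails is at most $\sum_qa_q^{-p}\le2a^{-p}$.

*Step iii): Rates.* Suppose that all stages succeed. During stage $q\ge1$ we have $k\asymp a_q^3$, so (9) proves result 1). Applying (11) in the preceding stage gives $|z_{k_q}|^2=O(a_q^{-1}\log a_q)$. Applying it again gives the same bound throughout stage $q$, which is the stated input rate.

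Finally, by (10), stage $q$ contributes between $ca_q^2$ and $Ca_q^2$ to each sum $\sum_is_i(t)^2$. Summing this geometric sequence completes the proof. ∎

### C. Almost Sure Convergence at the First Time Step

At the first time step the large initial estimate is unnecessary, provided that

$$
\lambda\ge\bar\beta^2/4.\tag{16}
$$

This gives $\bar\beta g(\theta)\le1$ for all $\theta>0$, so no correction overshoots. It is weaker than the selection condition of [1] with the estimate bound constructed there.

**Theorem 3.** *Let (A1), (A2) and (16) hold, and let $m=1$ and $\mu_2=0$. For every initialization, almost surely,*

$$
u_k\to u^*,\qquad\frac{\theta_k^3}{k}\to\frac{3b\sigma^2}{2\mu_1},\qquad\frac{1}{\theta_k^2}\sum_{i\le k}s_i^2\to\frac{\mu_1}{2}.\tag{17}
$$

**Remark 4.** The boundedness of estimates in [1, Theorem 3] therefore does not extend to $\mu_2=0$, however small the disturbance. The last limit in (17) also interprets the divergent estimate: its square measures the squared bias accumulated so far.

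The proof uses the following lemma, which lets the estimate leave every bounded set.

**Lemma 4.** *Let $m=1$ and let (16) hold.*

1. *The sequences $u_k,e_k,s_k$ are bounded, and $\theta_{k+1}\le\max\{\theta_1,\rho\theta_k+C\}$. The bounds and $C$ are deterministic and independent of $\mu_2$.*
2. *For each $A\ge\epsilon$ there are $n_A,p_A,\mu_A>0$ with the following property. If $\mu_2\le\mu_A$, then from any iteration the estimate $\theta_k$ exceeds $A$ within $n_A$ iterations with conditional probability at least $p_A$.*

*Proof.* A run of alternating disturbances raises the estimate. See Appendix D. ∎

*Proof of Theorem 3.* Define a *growth stage* at $\kappa$ by taking $a=\theta_\kappa$, $\tau=9\mu_1/\chi$, $\mathcal K=[1,4]$, $p=1$ and $\eta\le1/4$ in Lemma 3. The bound $R$ comes from Lemma 4.

For later use, allow any $\nu\le\chi/64$. By (13), $\Lambda^3$ increases from $1$ to a value in $[14.5,28]$. A successful growth stage of large scale therefore at least doubles the estimate. Starting from $\theta_\kappa\ge A$ with $A$ large, consecutive growth stages have total failure probability at most $2/A$.

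Now let $\mu_2=0$. By Lemma 4, the estimate almost surely exceeds $A$ at some iteration. Start growth stages there, and suppose that all succeed. Then (11) gives $u_k\to u^*$ as before. From (13),

$$
\Lambda(r)^3=1+\frac{3\chi r}{\mu_1},\qquad\int_0^rP(\Lambda)=\frac{\mu_1}{2}\big(\Lambda(r)^2-1\big).
$$

Hence, for $k$ in a stage that starts at $\kappa$, (9) and (10) give

$$
\Big|\theta_k^3-\theta_\kappa^3-\frac{3\chi}{\mu_1}(k-\kappa)\Big|\le C\eta\theta_\kappa^3,\qquad
\Big|\sum_{i=\kappa}^{k-1}s_i^2-\frac{\mu_1}{2}(\theta_k^2-\theta_\kappa^2)\Big|\le C\eta\theta_\kappa^2,
$$

with $C$ independent of $\eta$ and $A$.

The scales at least double, and $\theta_k\ge3\theta_\kappa/4$ within a stage. Summed over stages, the errors are thus at most $C\eta\theta_k^3$ and $C\eta\theta_k^2$. All limit points of the two ratios in (17) then lie within $O(\eta)$ of the stated values, with probability at least $1-2/A$. Let $A\to\infty$, and then let $\eta\to0$. ∎

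## V. Regularization Versus Tracking Accuracy

For $\mu_2>0$, the equilibrium of (13) corresponds to the estimate

$$
a_*=(\chi/\mu_2)^{1/3}.
$$

The gain stops decreasing at this level. The next theorem gives the bias that remains.

**Theorem 4.** *Let (A1), (A2) and (16) hold, and let $m=1$. Fix the initialization and all parameters except $\mu_2$. For each $\delta>0$ there is $\bar\mu>0$ such that, for each $0<\mu_2\le\bar\mu$, the bias at the first time step almost surely satisfies*

$$
\limsup_{k\to\infty}\Big|\frac1k\sum_{i\le k}s_i^2-\Big(\frac{b\sigma^2}{2}\Big)^{2/3}\mu_2^{1/3}\Big|\le\delta\,\mu_2^{1/3}.\tag{18}
$$

**Remark 5.** The leading term equals $\mu_2a_*^2$, the ridge penalty at the equilibrium. It does not depend on $\lambda$, $\mu_1$, $\epsilon$ or the initialization. In this regime, halving the root-mean-square bias requires dividing $\mu_2$ by $64$.

Stages of a fixed scale may fail infinitely often, so the proof needs a bound on the recovery time.

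**Lemma 5.** *Under the hypotheses of Theorem 4, there are $M\ge2$ and $C$ such that the following holds for all small $\mu_2>0$. From any iteration, the conditional expected time until $\theta_k\in\mathcal I=[a_*/4,Ma_*]$ is at most $Ca_*^5$.*

*Proof.* See Appendix E. ∎

*Proof of Theorem 4.* Fix $\eta\le1/4$. For $\nu=\chi$, the solutions of (13) starting in $[1/4,M]$ stay there and tend uniformly to $1$. Choose $\tau\ge1$ such that they all satisfy

$$
|\Lambda(\tau)-1|\le\frac14,\qquad\Big|\frac1\tau\int_0^\tau P(\Lambda)-\chi\Big|\le\eta.
$$

Divide the run as follows. Wait until $\theta_k\in\mathcal I$, run a stage of scale $a_*$ with $p=4$, and repeat. By (9), a successful stage ends in $\mathcal I$. By (10), the average of $s_k^2$ over it is $(\chi+O(\eta))/a_*$ when $a_*$ is large.

Let $Z_q=0$ if stage $q$ succeeds. Otherwise, let $Z_q$ be its length plus the following waiting time. By Lemmas 3 and 5, the conditional mean of $Z_q$ at the start of the stage is at most $Ca_*^{-4}a_*^5=Ca_*$.

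For fixed $\mu_2$, the uniform bound in Lemma 5 implies geometric tails for the waiting times. The $Z_q$ thus have bounded second moments, and the strong law for martingale differences gives

$$
\limsup_{q\to\infty}\frac1q\sum_{i\le q}Z_i\le Ca_*\quad\text{almost surely}.
$$

Each stage lasts $\lfloor\tau a_*^3\rfloor$ iterations. The iterations outside successful stages therefore have upper density $O(a_*^{-2})$. Since $s_k$ is bounded, every limit point of its mean square is

$$
\frac{\chi+O(\eta)}{a_*}+O(a_*^{-2}).
$$

As $\chi/a_*=\chi^{2/3}\mu_2^{1/3}$, choosing first $\eta$ and then $\mu_2$ small proves (18). ∎

## VI. Illustrative Example

We evaluate the formulas, without simulation, for the plant of [1, Section VI]. Take $\delta_k=0$ and independent disturbances uniform on $[-0.01,0.01]$. The first time step is

$$
y_k(1)=1+\sin1.5+\tfrac12u_k(0)+w_k(0),
$$

so $b=1/2$ and $\sigma^2=10^{-4}/3$. Assumption (A1) holds with $\bar\beta=\sqrt2$, and (16) holds for $\lambda\ge1/2$.

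The settings used in [1] are $m=3$ and $\mu_2=10^{-3}$. By Theorem 1, either one alone rules out (3). For $m=1$ and $\mu_2=0$, Theorem 3 gives

$$
\theta_k^3\sim2.5\times10^{-5}\,k/\mu_1.
$$

With $\mu_1=1$, this expression reaches one only after $40{,}000$ iterations, so a test of $1000$ iterations should not be expected to reveal the drift. Choosing $\mu_1=\sigma^2$ instead gives $\theta_k^3\sim3k/4$.

## VII. Conclusions

Under (A1) and (A2), bounded estimates and vanishing tracking bias are incompatible for the algorithm of [1]. Only its unregularized first-order version can remove the bias. From a large initial estimate it does so with high probability, with estimates that grow like $k^{1/3}$. At the first time step and under (16), we have obtained the almost sure growth constant and the leading cost of regularization.

For later time steps, we have not proved almost sure convergence from arbitrary initial estimates, nor the existence of a limit for $k^{-1/3}L_k$. The results also do not cover variants that reset the estimate whenever the input increment is small.

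## Appendix A: Proof of Lemma 1

As in the dynamical linearization of [1], induction over $t$ and the chain rule show that $\Phi$ is continuously differentiable with bounded derivatives. The matrix $\partial\Phi/\partial U$ is lower triangular, with diagonal in $[\underline\beta,\bar\beta]$. By dominated convergence, $h'$ is continuous and takes values in a compact convex subset of $\mathcal L$.

Component $t$ of $h$ depends only on $u(0),\dots,u(t)$ and is an increasing bijection of $\mathbb R$ in $u(t)$. Solving successively gives the unique zero $U^*$. Now take

$$
J(z)=\Big[\int_0^1h'(U^*+rB^{-1}z)\,dr\Big]B^{-1},\qquad N_k=\Phi(U_k,\xi_k)-Y_d-h(U_k).
$$

The properties of $N_k$ follow because $\xi_k$ is bounded and independent of $\mathcal F_{k-1}$, and $\Phi$ is Lipschitz in both arguments.

Finally, a nontrivial linear combination of the components of $\Phi(U^*,\xi_0)$ is a nonzero multiple of some $w_0(t)$ plus a function of $\delta_0,w_0(0),\dots,w_0(t-1)$. By (A2), it has positive variance. Hence $\Sigma\succ0$. ∎

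## Appendix B: Proof of Lemma 2

Rescale time so that $\mu_1=1$. Put $Q=K\Sigma K^{\mathrm T}$ and $X=(K\Sigma-P)\Lambda^{-\mathrm T}$. By (7),

$$
XB^{\mathrm T}=KP,\qquad(KP)_{tt}=Q_{tt}/2.\tag{19}
$$

*Step a): Upper bound.* Since $B$ and $\Lambda$ are lower triangular,

$$
\frac{d}{dr}\langle\Lambda,B\rangle=\frac12\operatorname{tr}Q,\qquad
\frac12\frac{d}{dr}|\Lambda|^2=\operatorname{tr}(K\Sigma-P)\le\sqrt{\operatorname{tr}Q\,\operatorname{tr}\Sigma}.
$$

Integration and the Cauchy–Schwarz inequality yield

$$
|\Lambda(r)|^2\le|\Lambda(0)|^2+2\Big[2r\operatorname{tr}\Sigma\;|B|\big(|\Lambda(r)|+|\Lambda(0)|\big)\Big]^{1/2}.
$$

Thus, while the solution exists,

$$
|\Lambda(r)|\le\max\{2|\Lambda(0)|,C_0r^{1/3}\},\tag{20}
$$

where $C_0$ depends only on $B$ and $\Sigma$.

*Step b): Repulsion from the boundary.* Evaluate (7) at $\Gamma\in\mathcal L$ with $|\Gamma|\le C_1$ and $\Gamma_{ii}\ge d>0$ for $i<t$. Let $\theta=\Gamma_{tt}\to0$. The subscript $<$ denotes indices below $t$, and constants may depend on $C_1$ and $d$.

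By triangularity, the leading blocks $K_<$ and $P_<$ are bounded. Row $t$ of $K$ is $O(\theta^{-1})$, and $K_{tt}=B_{tt}/\theta$. Hence $Q_{t,<}=O(\theta^{-1})$, while $Q_{tt}\ge c\theta^{-2}$ because $\Sigma\succ0$. The $(t,<)$ block of the Lyapunov equation is

$$
P_{t,<}(K_{tt}I+K_<^{\mathrm T})=Q_{t,<}-K_{t,<}P_<.
$$

It gives $P_{t,<}=O(1)$, and therefore $(KP)_{t,<}=O(\theta^{-1})$. By (19),

$$
H(\Gamma)_{tt}=\sum_{j\le t}(KP)_{tj}(B^{-1})_{tj}\ge c\theta^{-2}-C\theta^{-1}.
$$

So there is $d'=d'(C_1,d)>0$ such that

$$
H(\Gamma)_{tt}-\Gamma_{tt}\ge1\quad\text{whenever }\Gamma_{tt}\le d'.\tag{21}
$$

*Step c): Rescaling.* In the time variable $\frac13\log(1+3r)$, the matrix $\Gamma=(1+3r)^{-1/3}\Lambda$ satisfies $\Gamma'=H(\Gamma)-\Gamma$. It is bounded by (20). Applying (21) successively for $t=0,\dots,T-1$ bounds its diagonal away from zero. This proves global existence in $\mathcal L$.

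After a time that is uniform over compact sets of initial values, (20) gives $|\Gamma|\le C_0$. Apply (21) successively once more, with $C_1=C_0$. Each diagonal entry reaches its threshold within a bounded further time and does not fall below it again. These thresholds do not depend on the initial value. Since $3\le(1+3r)/r\le4$ for $r\ge1$, the lemma follows. ∎

## Appendix C: Proof of Lemma 3

Condition on the past and relabel $\kappa$ as $0$. Let $\mathcal K'\subset\mathcal L$ be a compact convex neighborhood of $\mathcal K$. Put $n=\lfloor\tau a^3\rfloor$, and let $\varsigma$ be the minimum of $n$ and the first $k$ with $L_k/a\notin\mathcal K'$. Then $\{k<\varsigma\}\in\mathcal F_{k-1}$. Unless stated otherwise, $0\le k<\varsigma$. All $O$ and $o$ estimates are uniform as $a\to\infty$.

We use the Azuma–Hoeffding inequality: $n$ martingale differences bounded by $d$ have a partial sum of modulus at least $x$ with probability at most $2e^{-x^2/(2nd^2)}$. Thus stopped martingale differences of size $O(a^{-1})$ have all partial sums $O(a^{2/3})$, except with probability $O(e^{-ca^{1/3}})$. Only finitely many such sequences occur below, and we discard their exceptional events at the end.

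*Step a): Deterministic estimates.* Put $G_k=L_k+\lambda D_k^{-1}$ and $K_k=BL_k^{-1}$. For all $z$, the matrices $aBG_k^{-1}J(z)$ and $aK_kJ(z)$ lie in a fixed compact subset of $\mathcal L$. Conjugation by $\operatorname{diag}(1,d,\dots,d^{T-1})$, with $d$ small, makes their off-diagonal parts uniformly small. Hence there is an inner-product norm $\|\cdot\|_*$ in which each such matrix $A$ satisfies

$$
\|I-A/a\|_*\le1-c/a.
$$

By (2) and (6), $\|z_k\|_*\le(1-c/a)\|z_{k-1}\|_*+C/a$. So $z_k$ and $E_k$ are $O(1)$, and $\Delta U_k=O(a^{-1})$. Substituting (6) into (5), with $\mu_2=O(a^{-3})$, gives

$$
\mu_1(L_{k+1}-L_k)=-\operatorname{tril}(E_k\Delta U_k^{\mathrm T})-\mu_2L_k+O(a^{-3}).\tag{22}
$$

This increment is $O(a^{-1})$, so no reset occurs for large $a$. It also follows that $G_{k+1}^{-1}=L_k^{-1}+O(a^{-3})$. Therefore

$$
\Delta U_{k+1}=-L_k^{-1}(S_k+N_k)+O(a^{-3}),\qquad
\Delta z_{k+1}=-K_k(S_k+N_k)+O(a^{-3}).\tag{23}
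$$

*Step b): Input error.* Put $W_k=\|z_k\|_*^2$. By (23),

$$
W_{k+1}\le(1-c/a)W_k+\zeta_k+Ca^{-2},\tag{24}
$$

where $\zeta_k=-2\langle(I-K_kJ(z_k))z_k,K_kN_k\rangle_*$. This is a martingale difference with $|\zeta_k|\le C_2a^{-1}W_k^{1/2}$. For $\alpha=c/C_2^2$, Hoeffding's lemma gives

$$
\mathbb E[e^{\alpha a\zeta_k}\mid\mathcal F_{k-1}]\le e^{\alpha cW_k/2}.
$$

Set $W_k=0$ for $k>\varsigma$. Then, for all $k<n$,

$$
\mathbb E[e^{\alpha aW_{k+1}}\mid\mathcal F_{k-1}]\le\exp\Big[\Big(1-\frac{c}{2a}\Big)\alpha aW_k+\frac Ca\Big].
$$

Jensen's inequality and induction yield $\log\mathbb Ee^{\alpha aW_k}\le\alpha ae^{-ck/(2a)}W_0+C$. By Markov's inequality and a union bound, outside an event of probability $O(a^{-p-1})$,

$$
W_k\le e^{-ck/(2a)}W_0+\frac{(p+4)\log a}{\alpha a},\qquad0\le k\le\varsigma.\tag{25}
$$

In particular, $z_k=o(1)$ for $k\ge a^{3/2}$. Summing (24) and using the martingale bound also gives

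$$
\sum_{k<\varsigma}|z_k|^2=O(a^2).\tag{26}
$$

*Step c): Averaging.* Write $\approx$ for equality up to terms of two kinds:

- martingale differences of size $O(a^{-1})$;
- terms of size $O(a^{-1})$ that, on the event (25), are $o(a^{-2}+a^{-1}|z_k|^2)$ for $k\ge a^{3/2}$.

By (26), all partial sums of such terms are $o(a)$. Put $P_k=P(L_k)$ and $\mathcal A_k(X)=K_kX+XK_k^{\mathrm T}$. Expanding (23) and using Lemma 1, we obtain

$$
z_{k+1}z_{k+1}^{\mathrm T}-z_kz_k^{\mathrm T}\approx K_k\Sigma K_k^{\mathrm T}-\mathcal A_k(z_kz_k^{\mathrm T})=-\mathcal A_k(z_kz_k^{\mathrm T}-P_k).\tag{27}
$$

Let $\mathcal M_k$ be either $X\mapsto\mathcal A_k^{-1}(X)L_k^{-\mathrm T}$ or $X\mapsto a^{-1}\mathcal A_k^{-1}(X)$. By homogeneity, each is a smooth function of $L_k/a$. Thus $\mathcal M_k$ is bounded and $\mathcal F_{k-1}$-measurable, so applying it to (27) preserves both kinds of remainder.

Moreover, $\mathcal M_{k+1}-\mathcal M_k=O(a^{-2})$. Summation by parts and (26) show that the partial sums of $\mathcal M_k(z_{k+1}z_{k+1}^{\mathrm T}-z_kz_k^{\mathrm T})$ are $O(1)$. Hence, uniformly for $j\le\varsigma$,

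$$
\sum_{k<j}(z_kz_k^{\mathrm T}-P_k)L_k^{-\mathrm T}=o(a),\qquad
\sum_{k<j}(z_kz_k^{\mathrm T}-P_k)=o(a^2).\tag{28}
$$

Next decompose

$$
-E_{k+1}\Delta U_{k+1}^{\mathrm T}=N_{k+1}\Delta U_{k+1}^{\mathrm T}+\Delta S_{k+1}\Delta U_{k+1}^{\mathrm T}+S_k\Delta U_{k+1}^{\mathrm T}.
$$

The first term is a martingale difference, because $\Delta U_{k+1}$ is $\mathcal F_k$-measurable. For $k\ge a^{3/2}$, continuity of $h'$ gives $\Delta S_{k+1}=(B+o(1))\Delta U_{k+1}$. By (23), the second term is therefore $\approx K_k\Sigma L_k^{-\mathrm T}$, and the third is $\approx-z_kz_k^{\mathrm T}L_k^{-\mathrm T}$.

Insert these relations and (28) into (22). Shifting the summation index costs only $O(a^{-1})$. Uniformly for $j\le\varsigma$, we obtain

$$
\mu_1\frac{L_j-L_0}{a}=a^{-3}\sum_{k<j}\Big[H\Big(\frac{L_k}{a}\Big)-\nu\frac{L_k}{a}\Big]+o(1).
$$

*Step d): Conclusion.* The vector field in (8) is Lipschitz on $\mathcal K'$. Gronwall's inequality gives $L_j/a-\Lambda(j/a^3)=o(1)$ for $j\le\varsigma$. Thus $L_\varsigma/a\in\mathcal K'$, which forces $\varsigma=n$ and proves (9).

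Now (25) is (11). The second relation in (28) gives (10), because $a^{-1}S_kS_k^{\mathrm T}\approx a^{-1}z_kz_k^{\mathrm T}$ and $P_k=a^{-1}P(L_k/a)$. For large $a$, the exceptional events have total probability at most $a^{-p}$. ∎

## Appendix D: Proof of Lemma 4

Let $x_k$ be the input that would give zero error at the first time step under the disturbance $\xi_k$. The $x_k$ are i.i.d. and bounded. They are nonconstant, since otherwise $x_k=u^*$ and $\sigma=0$. Let $x_-<x_+$ be their essential extremes.

By the mean value theorem, $e_k=\beta_k(x_k-u_k)$ with $\beta_k\in[\underline\beta,\bar\beta]$. Thus (4) and (16) give

$$
u_{k+1}=(1-\alpha_k)u_k+\alpha_kx_k,\qquad\alpha_k=\beta_kg(\theta_{k+1})\in(0,1].\tag{29}
$$

So $u_k$ stays in the convex hull of $u_0,x_-,x_+$, which also bounds $e_k$ and $s_k$. Before a reset, (12) gives $\theta_{k+1}\le\rho\theta_k+|e_{k-1}-e_k|/(2\sqrt{\mu_1})$. This proves result 1).

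For result 2), suppose that $\theta_k\le A$ throughout a window of iterations. Put

$$
g_A=\min_{[\epsilon,A]}g,\qquad d=\underline\beta g_A(x_+-x_-)/4,\qquad\mu_A=2g_A\underline\beta^2d^2/A.
$$

Since $\alpha_k\ge\underline\beta g_A$, after a fixed number of iterations $u_k$ stays in $[x_--d,x_++d]$.

If then $x_k\ge x_+-d$, (29) gives $u_{k+1}\ge x_-+3d$. If next $x_{k+1}\le x_-+d$, it follows that $e_{k+1}\le-2\underline\beta d$. The symmetric statement also holds. Along a run in which $x_k$ alternates between these two extreme ranges, from its third term onward,

$$
-e_kv_k=-g(\theta_k)e_ke_{k-1}\ge4g_A\underline\beta^2d^2=2\mu_AA.
$$

For $\mu_2\le\mu_A$, (12) then raises $\theta_k$ by at least a fixed positive amount at every step. A sufficiently long run contradicts $\theta_k\le A$. Such a run has a fixed positive probability, independently of the past. ∎

## Appendix E: Proof of Lemma 5

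*Step a): Return from below.* While $\theta_\kappa<a_*/4$, a growth stage has $\nu=\mu_2\theta_\kappa^3\le\chi/64$. Fix a large $A$. By Lemma 4 and the doubling argument in the proof of Theorem 3, the estimate reaches $a_*/4$ within $n_A+Ca_*^3$ iterations with conditional probability at least $p_A/2$.

Its upward increments are bounded by Lemma 4, so it cannot jump over $\mathcal I$ when $a_*$ is large. Repeating the attempt gives an expected waiting time $O(a_*^3)$.

*Step b): Return from above.* Suppose that $\theta_k>Ma_*$, so that $v_k=O(\theta_k^{-1})$. For small $\mu_2$, (12) gives $\theta_{k+1}\ge\theta_k/2$. There is then no reset and no jump over $\mathcal I$.

With $h$ and $N_k$ restricted to the first time step, put $F(u)=\int_{u^*}^uh$. Since $h$ is $\bar\beta$-Lipschitz,

$$
-e_kv_k=(s_k+N_k)v_k\le F(u_k)-F(u_{k-1})+\tfrac12\bar\beta v_k^2+N_kv_k.
$$

Let $V_k=\theta_k-F(u_{k-1})/(\mu_1+\mu_2)$. By (12),

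$$
\mathbb E[V_{k+1}-V_k\mid\mathcal F_{k-1}]\le-\frac{\mu_2\theta_k}{2\mu_1}+\frac{C}{\theta_k^2}\le-\Big(\frac{\chi M}{2\mu_1}-\frac{C}{M^2}\Big)a_*^{-2}\le-a_*^{-2},
$$

once $M$ is fixed large enough. By Lemma 4, $V_k\ge-C$ and $V_k\le\theta_k=O(1/\mu_2)=O(a_*^3)$. Optional stopping bounds the expected waiting time by $O(a_*^5)$. ∎
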